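# NONNORMAL LIMITS OF OPTIMAL SOLUTIONS OF PARAMETRIC STOCHASTIC PROGRAMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Dupačová (1988) found the asymptotic distribution of the optimal solution of a stochastic program whose parameter is replaced by an asymptotically normal estimate. Her assumptions are a polyhedral feasible set, a continuously differentiable gradient and a positive definite Hessian. The solution in question is the local one near the true solution, which is the global one for convex programs. This paper proves her theorem by writing down a candidate for the solution and testing it in one inequality. No implicit function theorem, Lagrange multiplier, or preliminary proof of consistency or of a convergence rate is needed.

## CONTENTS

1. Introduction
2. First Order Expansion of Optimal Solutions
3. The Quadratic Program on a Polyhedral Cone
4. The Limit Distribution
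5. Discussion

References

## 1. INTRODUCTION

When the distribution of the random data is known up to a parameter $y\in R^q$, a stochastic program takes the form

$$\text{minimize } g(x,y)=\int f(x,\xi)\,P_y(d\xi)\quad\text{on } S\subset R^n. \tag{1}$$

Let $x(\eta)$ be an optimal solution for the true parameter $\eta$. Only estimates $y^\nu$ of $\eta$ are available, and we suppose that

$$\sqrt\nu\,(y^\nu-\eta)\to N(0,\Sigma)\quad\text{in distribution}, \tag{2}$$

where $\Sigma$ may be singular. We ask how the error in the parameter passes to the solution. The assumptions are as follows.

**B1 – Smoothness and curvature.** The gradient $\nabla_xg$ is continuously differentiable in $(x,y)$ near $[x(\eta),\eta]$, and $C=\nabla^2_{xx}g(x(\eta),\eta)$ is positive definite.

**B2 – Linear constraints.** The set $S$ is a convex polyhedron.

Strict complementarity is not assumed. Dupačová also takes $\operatorname{int}S\ne\emptyset$ and $x(\eta)\notin\operatorname{int}S$; we need neither.

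Put $p=\nabla_xg(x(\eta),\eta)$ and $B=\nabla^2_{xy}g(x(\eta),\eta)$. Let $T$ be the tangent cone to $S$ at $x(\eta)$, and let $X(w)$ solve

$$\text{minimize }(p-w)^\top x+\tfrac12x^\top Cx\quad\text{on }T. \tag{3}$$

The original proof rests on two results of parametric programming.

**Assertion 1** (Robinson 1980, 1987) Under B1 and B2, for $y$ near $\eta$ the program (1) has a unique local solution $x(y)$ near $x(\eta)$. It is Bouligand differentiable at $\eta$, and for small $h$ its derivative in the direction $h$ is $X(-Bh)$.

**Assertion 2** (Guddat 1976) For $C$ positive definite and $T$ polyhedral, the function $X$ is affine on the closure of each of finitely many stability sets. These sets correspond to the faces of $T$.

From these Dupačová obtains her main theorem and its description of the limit.

**Assertion 3** (Dupačová 1988, Theorem 1 and Section 4; see also 1991) Assume B1, B2 and (2), and put $w^\nu=-B(y^\nu-\eta)$. Then $\sqrt\nu\,(x(y^\nu)-x(\eta))$ and $\sqrt\nu\,X(w^\nu)$ have the same asymptotic distribution. It is a mixture of normal distributions conditioned on convex polyhedral sets.

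Here $x(y)$ is the local solution of Assertion 1. For arbitrary global solutions of a nonconvex program the statement would be false; Section 5 gives an example.

Several other routes lead to results of this kind, in settings more general than ours.

- Generalized equations are treated through implicit function theorems (King and Rockafellar 1993, Dontchev and Rockafellar 2009).
- The usual statistical argument starts from consistency, finds the rate, and then compares the objective with a quadratic model (Self and Liang 1987, Andrews 1999; see also Shapiro 1993).
- Hjort and Pollard (1993) avoid a separate consistency proof by approximating a rescaled convex objective uniformly on a ball. Brunel (2025) treats convex losses under constraints, using directional derivatives of projections.
- Christof and Wachsmuth (2017) start from a Lipschitz bound on solutions and identify limits of difference quotients by second order epi-derivatives. Wachsmuth (2021) starts from directional differentiability of a resolvent.

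We use none of these results, and none of the three assertions. Beyond calculus, we use Slutsky's theorem, the continuous mapping theorem, and Minkowski's theorem: *a cone defined by finitely many weak homogeneous linear inequalities consists of the nonnegative combinations of finitely many vectors*, called its generators (Rockafellar 1970, Theorem 19.1).

Section 2 is the complete proof of the main theorem, including the existence of the limit. Sections 3 and 4 recover the piecewise linear formula and the mixture.

## 2. FIRST ORDER EXPANSION OF OPTIMAL SOLUTIONS

Translate so that $x(\eta)=0$. The cone $T$ is defined by the constraints of $S$ active at $0$, so $S$ and $T$ coincide near $0$. By B1 we can choose $\mu>0$, a closed ball $U$ about $0$ and an open ball $V$ about $\eta$ such that

$$S\cap U=T\cap U,\qquad\text{all eigenvalues of }\nabla^2_{xx}g\text{ are at least }\mu\text{ on }U\times V. \tag{4}$$

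For $y\in V$, let $x(y)$ be the unique minimizer of the strictly convex function $g(\cdot,y)$ on the compact convex set $S\cap U$. We shrink $V$ when needed, and put $x(y)=0$ outside $V$.

For a closed convex cone $Q$, let $\Pi_Q(u)$ be the unique minimizer of $\frac12x^\top Cx-u^\top x$ on $Q$. In particular, $X(w)=\Pi_T(w-p)$. We have $z=\Pi_Q(u)$ if and only if

$$z\in Q,\qquad (Cz-u)^\top z=0,\qquad (Cz-u)^\top x\ge0\quad\text{for all }x\in Q. \tag{5}$$

Necessity follows by differentiating at $t=0$ along $(1+t)z$ and along $z+tx$, $t\ge0$. Sufficiency follows from convexity.

By (5), $\Pi_Q(tu)=t\,\Pi_Q(u)$ for $t\ge0$. For a second pair $z'=\Pi_Q(u')$, (5) gives $(z-z')^\top C(z-z')\le(u-u')^\top(z-z')$, so $\Pi_Q$ is Lipschitz continuous.

**The candidate.** Put

$$K=\{x\in T: p^\top x=0\},\qquad z=\Pi_K(w),\qquad v=p+Cz-w .$$

Then $z=O(|w|)$, and $v^\top z=0$ by (5) for the cone $K$. Each of the finitely many generators $d$ of $T$ is a feasible direction at the optimal point $0$, so $p^\top d\ge0$.

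- If $p^\top d=0$, then $d\in K$, and $v^\top d\ge0$ by (5).
- If $p^\top d>0$, then $v^\top d>0$ for small $w$, because $v\to p$ as $w\to0$.

Hence, for all small $w$,

$$v^\top x\ge0=v^\top z\quad\text{for all }x\in T. \tag{6}$$

By (5) for the cone $T$, this says that $z=X(w)$.

**The test.** Take $w=-B(y-\eta)$ with $y$ near $\eta$, so that $z\in T\cap U=S\cap U$. Now $v=p+Cz+B(y-\eta)$ is the first order Taylor polynomial of $\nabla_xg$ at $[0,\eta]$, evaluated at $[z,y]$. Since $z=O(|y-\eta|)$,

$$\nabla_xg(z,y)=v+r,\qquad r=o(|y-\eta|).$$

For $x=x(y)$, use in turn the optimality of $x$, Taylor's formula with (4), and (6):

$$0\ \ge\ g(x,y)-g(z,y)\ \ge\ (v+r)^\top(x-z)+\tfrac\mu2|x-z|^2\ \ge\ -|r|\,|x-z|+\tfrac\mu2|x-z|^2. \tag{7}$$

Thus $|x(y)-z|\le2|r|/\mu$. For $y$ near $\eta$ and $w=-B(y-\eta)$, we have proved

$$x(y)-x(\eta)=X(w)+o(|y-\eta|),\qquad X(w)=\Pi_K(w). \tag{8}$$

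Since $\Pi_K$ is positively homogeneous, this is Bouligand differentiability at $\eta$.

**The limit.** By (2), $\sqrt\nu\,w^\nu$ tends in distribution to $Z\sim N(0,B\Sigma B^\top)$. With probability tending to one, $\sqrt\nu\,X(w^\nu)=\Pi_K(\sqrt\nu\,w^\nu)$, and the latter tends in distribution to $\Pi_K(Z)$ by continuity. Since $\sqrt\nu\,|y^\nu-\eta|$ is bounded in probability, $\sqrt\nu$ times the remainder in (8) tends to zero in probability. Slutsky's theorem gives the same limit for $\sqrt\nu\,(x(y^\nu)-x(\eta))$.

It remains to record what kind of solution $x(y)$ is. By (8) it lies in $\operatorname{int}U$ for $y$ near $\eta$. It is therefore a strict local solution of (1), and the unique global solution if $g(\cdot,y)$ is convex on $S$. Any local solution of (1) in $U$ equals $x(y)$, by strict convexity on $S\cap U$.

Also, $x(y^\nu)$ is measurable. Indeed, $x(y)$ is continuous on $V$, as the unique minimizer on a fixed compact set of the jointly continuous function $g(x,y)-g(0,y)=\int_0^1x^\top\nabla_xg(tx,y)\,dt$.

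This completes the proof of the main theorem.

**THEOREM 1** *Assume B1 and B2. There is a ball $U$ about $x(\eta)$ in which, for $y$ near $\eta$, program (1) has exactly one local solution $x(y)$, and this solution satisfies (8). It is the unique global solution when $g(\cdot,y)$ is convex on $S$. If (2) holds and $w^\nu=-B(y^\nu-\eta)$, then*

$$\sqrt\nu\,(x(y^\nu)-x(\eta))-\sqrt\nu\,X(w^\nu)\to0\quad\text{in probability},$$

*and both terms converge in distribution to $\Pi_K(Z)$, where $K=\{x\in T:p^\top x=0\}$ and $Z\sim N(0,B\Sigma B^\top)$.*

Any consistent sequence of local or global solutions equals $x(y^\nu)$ with probability tending to one, so it has the same limit.

## 3. THE QUADRATIC PROGRAM ON A POLYHEDRAL CONE

To describe the limit, we compute $\Pi_Q$ for an arbitrary polyhedral cone

$$Q=\{x: a_i^\top x\le0,\ i=1,\dots,m\}$$

with generators $d_1,\dots,d_k$. An equality constraint counts as two inequalities. For $J\subset\{1,\dots,m\}$ put

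$$L_J=\{x:a_i^\top x=0,\ i\in J\},\qquad F_J=\{x\in L_J:a_i^\top x<0,\ i\notin J\},\qquad \Gamma_J=\Pi_Q^{-1}(F_J).$$

The relatively open faces $F_J$ partition $Q$, so the sets $\Gamma_J$ partition $R^n$. Some of these sets may be empty.

Let the columns of $M$ be a basis of $L_J$, and put

$$R_J=M(M^\top CM)^{-1}M^\top,$$

with $R_J=0$ if $L_J=\{0\}$. Then $R_Ju$ is the only $z\in L_J$ for which $Cz-u$ is orthogonal to $L_J$.

Suppose that $z=\Pi_Q(u)\in F_J$. Every small displacement of $z$ within $L_J$ stays in $Q$. The gradient $Cz-u$ is therefore orthogonal to $L_J$, and $z=R_Ju$.

On the other hand, $z=R_Ju$ satisfies the equation in (5) for every $u$. So $u\in\Gamma_J$ exactly when this $z$ lies in $F_J$ and satisfies the inequalities in (5). That is,

$$\Gamma_J=\{u:\ a_i^\top R_Ju<0\ \text{ for } i\notin J,\quad d_j^\top(CR_Ju-u)\ge0\ \text{ for } j=1,\dots,k\}. \tag{9}$$

The identity $\Pi_Q(u)=R_Ju$ extends to the closure of $\Gamma_J$ by continuity.

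For $Q=T$, the stability set $\sigma(J)$ of Guddat and Dupačová consists of the vectors $p-w$ with $X(w)\in F_J$. Hence $\sigma(J)=-\Gamma_J$, and we obtain Dupačová's second theorem.

**THEOREM 2** *Let $C$ be symmetric positive definite and let $Q$ be a polyhedral cone. The convex cones (9) partition $R^n$, and the continuous function $\Pi_Q$ equals $u\mapsto R_Ju$ on $\operatorname{clo}\Gamma_J$. In particular, for $Q=T$,*

$$X(w)=R_Jw-R_Jp\quad\text{whenever }p-w\in\operatorname{clo}\sigma(J), \tag{10}$$

*and $X$ is differentiable at $w$ whenever $p-w\in\operatorname{int}\sigma(J)$.*

## 4. THE LIMIT DISTRIBUTION

Assume B1, B2 and (2). Apply Theorem 2 to $Q=K$, and write $R_J^K$ and $\Gamma_J^K$ for the resulting matrices and cones. For every Borel set $E$, the limit in Theorem 1 satisfies

$$P\{\Pi_K(Z)\in E\}=\sum_JP\{R^K_JZ\in E\mid Z\in\Gamma^K_J\}\;P\{Z\in\Gamma^K_J\}. \tag{11}$$

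Here and below, terms of weight zero are omitted. Each component is a linear image of a normal vector conditioned on a convex set given by finitely many linear inequalities. This is the mixture of Assertion 3.

Dupačová's formulas are written with the stability sets of $T$, and they follow from (10). If $p\in\operatorname{clo}\sigma(J)$, then $R_Jp=0$, because $X(0)=0$. There are two cases.

(i) *The vector $p$ is interior to some $\sigma(J)$.* Then $\Pi_K(w)=X(w)=R_Jw$ for small $w$. By homogeneity, $\Pi_K(w)=R_Jw$ for all $w$. The limit is $N(0,R_JB\Sigma B^\top R_J^\top)$, which is her formula (36).

(ii) *The vector $p$ is interior to no $\sigma(J)$.* Since $w^\nu\to0$ in probability, $P\{p-w^\nu\in\sigma(J)\}\to0$ whenever $p\notin\operatorname{clo}\sigma(J)$. Hence, uniformly in $E$,

$$P\{\sqrt\nu X(w^\nu)\in E\}=\sum_{J:\,p\in\operatorname{clo}\sigma(J)}P\{\sqrt\nu R_Jw^\nu\in E\mid p-w^\nu\in\sigma(J)\}\,P\{p-w^\nu\in\sigma(J)\}+o(1).$$

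This is her formula (37) applied to $w^\nu$, and (11) is its weak limit.

The limit need not be normal. For $S=[0,\infty)$, $g(x,y)=\frac12(x-y)^2$, $\eta=0$ and $\Sigma=1$, it is $\max(Z,0)$ with $Z$ standard normal.

## 5. DISCUSSION

**What has been simplified.** The general theories cited in Section 1 cover more than Theorem 1, so the fair comparison is with their specialization to B1 and B2. The shortest specialization known to us is that of Robinson's linearization. It has five steps:

1. Show that $x(y)\to x(\eta)$.
2. Use the optimality condition at $x(y)$ to write $x(y)-x(\eta)=X(w-\rho)$, where $\rho$ is the Taylor remainder of the gradient at the unknown point $[x(y),y]$.
3. Absorb $\rho$ in a Lipschitz estimate to get $x(y)-x(\eta)=O(|y-\eta|)$.
4. Use the Lipschitz estimate again to get the expansion.
5. Differentiate $X$ at $0$ by the reduction lemma for polyhedra.

Our proof expands the gradient at the explicit point $z=\Pi_K(w)$, whose size is known beforehand. Steps 1–4 then become the single line (7), and consistency and the rate are consequences of it. Step 5 becomes the sign check (6), which also supplies the inequality that (7) needs.

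**What is borrowed.** The ingredients are classical, and we claim only their arrangement into this proof.

- The approximation by (3) and the passage from $T$ to the critical cone $K$ come from Robinson (1980, 1984, 1987). The check (6) proves the one direction of his reduction lemma that is needed here; compare Dontchev and Rockafellar (2009, Section 2E). For projections, the role of $K$ appears already in Haraux (1977).
- Inequality (7) is a residual error bound of a familiar type; compare Pang (1987) and Bonnans and Shapiro (2000, Proposition 4.32).
- Comparing objective values around the minimizer of an approximating problem, so as to get consistency and the limit together, is the method of Hjort and Pollard (1993). It is the closest predecessor of our test. Their uniform estimate of the objective on a ball is replaced here by an estimate of the gradient at one point.
- The computation over faces in Section 3 is a version, without multipliers, of that of Guddat (1976) and Dupačová (1988).

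**Why the solution must be local.** Take $S=[0,\infty)$, $\eta=0$ and

$$g(x,y)=x^2\big((1-xy)^2-y^2\big).$$

This has the form (1), with $f=g$ and $P_y$ the unit mass at $y$. Since $g(x,0)=x^2$, the true solution $0$ is unique, and B1 and B2 hold. For $0<y<1$, the function $g(\cdot,y)$ is coercive, is nonnegative on $[0,1/y-1]$, and equals $-1$ at $1/y$. Its global minimizers therefore tend to infinity as $y\downarrow0$. For $y^\nu\sim N(0,1/\nu)$ they are not even bounded in probability. The localization in Theorem 1, which the original proof inherits from Robinson's theorem, thus cannot be dropped.

**Other estimates.** Normality plays no part in (8). Under B1 and B2, if $\tau_\nu\to\infty$ and $\tau_\nu(y^\nu-\eta)$ tends in distribution to any random vector $W$, the same proof shows that $\tau_\nu(x(y^\nu)-x(\eta))$ tends in distribution to $\Pi_K(-BW)$.
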